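# The Price of Global Ranking in Optimistic Preference Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference-based RL methods often choose which comparisons to label by scoring candidate pairs with a small reward ensemble. UBP2 uses the mean plus the standard deviation of the predicted preference, and ranks its candidates globally so that informative pairs are not missed. We ask how the number of labels needed depends on the number $M$ of candidates ranked in each round. For linear rewards in dimension $d$, Gaussian candidates and an ensemble of exact posterior samples, a wider search makes learning slower. With noiseless labels, a fixed accuracy costs $d\,M^{\alpha+o(1)}$ labels, where $\alpha$ is explicit and is positive for every ensemble of at least three members. With Bradley–Terry labels the cost is $d\exp((\kappa+o(1))\sqrt{\log M})$. Random selection needs $O(d)$ labels. The usual disagreement score suffers the same kind of slowdown exactly when the ensemble size is odd. If features are bounded and the search is exhaustive, any amount of optimism makes the number of noiseless labels exponential in $d$. Rounding predictions to votes before scoring restores the optimal rate.

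## 1 Introduction

A preference-based agent sees far more trajectory segments than it can afford to have labeled. It therefore samples candidate pairs, predicts each comparison with an ensemble of reward models, and sends the best-scoring pairs to the oracle [2, 3]. UBP2 [1] makes two changes to this recipe. Its score is optimistic: it adds the ensemble's standard deviation to its mean. Its search is global: it ranks candidates from the whole replay buffer together. The regret analysis in [1] assumes a calibrated reward model and leaves this selection rule unexamined.

We ask whether ranking more candidates saves labels. Our setting is favorable to the rule: the reward model is correct, inference is exact, and the ensemble is redrawn from the posterior in every round.

Even here, a large pool costs labels. The winner of a wide search is a pair on which the ensemble splits with great confidence. If the split is uneven, the likeliest explanation is that the few dissenting members are outliers on that pair. The oracle then sides with the majority, and its answer teaches almost nothing.

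Our contributions are:

- We determine the growth of the label complexity in $M$, with matching upper and lower exponents, for a class of scores that includes the optimistic score, ensemble disagreement and estimated mutual information. We treat both noiseless and Bradley–Terry oracles.
- We show that the exponent vanishes exactly when the score favors only tied votes. For disagreement and mutual information, this means an even ensemble size.
- For bounded features and exhaustive search, we prove that $n$ rounds of optimistic selection explain only an $O(\sqrt{\log(n+1)/d})$ fraction of the reward variance, whatever the ensemble size and the weight on the standard deviation.
- We prove that two small changes to the rule each give the optimal $O(d\log(1/\varepsilon))$ label complexity under noiseless labels.

## 2 Related Work

### 2.1 Query Selection in Preference-Based RL

Christiano et al. [2] select pairs by the variance across three reward predictors, and report that this sometimes hurts performance. B-Pref [3] benchmarks disagreement, entropy and coverage rules. Mutual information is another standard score [4, 5], and recent theory designs queries from confidence bounds [6]. Our subject is instead the interaction between a finite ensemble and a wide search, which is present whenever a sampled score is maximized over a pool.

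### 2.2 Query by Committee and Failures of Active Learning

Query by committee [7] labels an example on which an even number of posterior samples split equally. Freund et al. [8] prove that two members learn halfspaces with $O(d\log(1/\varepsilon))$ labels under near-uniform distributions, and [9] extends the method to structured problems. The rules in [7, 8] use only the members' votes, so they do not favor confident disagreement. Cui et al. [10] study the best achievable subsets of a Gaussian pool by the replica method.

The closest negative result we know is by Țifrea et al. [11]. They prove that two-stage margin-based sampling, followed by a max-margin estimator, can have larger error than passive learning when the budget is far below $d$. Our lower bounds hold for the fully sequential process and for every estimator. They also extend to budgets exponentially larger than $d$, and for finite pools they have matching upper bounds. The mechanism is a form of the optimizer's curse [12]. We know of no earlier result on its exponent in this setting or on the role of parity.

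## 3 Preliminaries

### 3.1 Preference-Based Reward Learning

The reward is linear in $d$ features, with parameter $\theta^*\sim\mathcal N(0,I_d/d)$. A pair of segments is represented by the difference $z\in\mathbb R^d$ of their summed features. Let $\varsigma(x)=1/(1+e^{-x})$ and fix $\beta>0$. A label $y\in\{\pm1\}$ comes from one of two oracles:

- the **scripted oracle** returns $y=\operatorname{sign}\langle\theta^*,z\rangle$;
- the **Bradley–Terry oracle** returns $y=1$ with probability $\varsigma(\beta\langle\theta^*,z\rangle)$.

### 3.2 Measuring What Has Been Learned

Let $\mathcal F_n$ be the history after $n$ rounds of $K$ labels each, and let $\Pi_n$ be the posterior. Put
$$m_n=\mathbb E[\theta^*\mid\mathcal F_n],\qquad q_n=|m_n|^2 .$$
Then $\mathbb Eq_n=1-\mathbb E|\theta^*-m_n|^2$ is the fraction of reward variance explained by the best estimator. It also limits planning. A unit feature vector chosen from the data earns expected reward at most $\sqrt{\mathbb Eq_n}$, while an agent that knows $\theta^*$ earns $1-o(1)$.

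The **label complexity** is
$$N(q)=K\min\{n:\mathbb Eq_n\ge q\},\qquad q\in(0,1).$$
For fixed $q$ and large $d$, random selection has $N(q)=O(d)$ under either oracle (Appendix A.3). A label carries at most one bit, so the Gaussian rate–distortion bound [16] gives, for every rule,
$$N(1-\varepsilon)\ge\tfrac d2\log_2(1/\varepsilon).\tag{1}$$

## 4 Ensemble-Ranked Preference Selection

We study the following form of Algorithm 2 in [1]. It takes literally the view, expressed in the appendix of [1], that ensemble members are posterior samples.

> **Algorithm 1** (round $n+1$)
> 1. Draw $\theta_1,\dots,\theta_E$ independently from $\Pi_n$, where $E\ge2$.
> 2. Draw $M$ independent candidates from $\mathcal N(0,I_d)$.
> 3. For each candidate $z$, compute $g_i=\langle\theta_i,z\rangle$ and $p_i=\varsigma(\beta g_i)$ for $i\le E$.
> 4. Label the $K$ candidates with the largest score $S(p_1,\dots,p_E)$, breaking ties uniformly at random.

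We call the labeled candidates *winners*. Write $\bar p$ for the mean of the $p_i$, $\operatorname{sd}(p)^2=\frac1E\sum_i(p_i-\bar p)^2$, and $h$ for the binary entropy. The main scores are
$$S_\lambda(p)=\bar p+\lambda\operatorname{sd}(p),\qquad \operatorname{sd}(p),\qquad \operatorname{MI}(p)=h(\bar p)-\tfrac1E\textstyle\sum_i h(p_i).$$
The optimistic score of [1] is $S_1$.

## 5 Theoretical Results

**Assumption 5.1 (Regular score).** $S$ is convex on $[0,1]^E$. It satisfies $|S(p)-S(p')|\le Cx\log(e/x)$, where $x=|p-p'|_\infty$. No edge of the cube consists entirely of maximizers of $S$.

This holds for $\operatorname{sd}$, for $\operatorname{MI}$, and for $S_\lambda$ when $\lambda\sqrt{E-1}>1$ (Lemma A.2). A regular score is maximized only at vertices. We identify a vertex $p$ with the vote vector $2p-\mathbf 1\in\{\pm1\}^E$, and write $\mathcal X$ for the set of maximizing vote vectors.

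**Definition 5.2 (Lead and exponents).** The *lead* of $S$ is $D=\max_{x\in\mathcal X}|\sum_ix_i|$. For $q\in[0,1)$, let $\Lambda(q)=E+q(E^2-E-D^2)$ and
$$\alpha(q)=\frac{q^2D^2}{(1+Eq)\Lambda(q)},\qquad 
\kappa(q)=\beta qD\sqrt{\frac{2(1-q)}{(1+(E-1)q)\Lambda(q)}} .$$
Set $(\zeta,\ell)=(\alpha,\log M)$ for the scripted oracle and $(\zeta,\ell)=(\kappa,\sqrt{\log M})$ for the Bradley–Terry oracle. Let $\zeta^*(q)=\max_{r\le q}\zeta(r)$. The function $\alpha$ is nondecreasing, so $\alpha^*=\alpha$.

We first describe one round. Let $\theta'$ be a further independent draw from $\Pi_n$, used only in the analysis. Let $G$ be the Gram matrix of $(\theta_1,\dots,\theta_E,\theta^*,\theta')$. Write $G_q$ for the matrix, of whichever size is needed, with diagonal entries $1$ and all other entries $q$. Write $\|\cdot\|$ for the largest absolute entry. Lemma A.1 shows that $G$ is close to $G_{q_n}$.

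Let $P(G)$ be the probability, given $G$, that some winner's label differs from the ensemble's majority vote on it. A tied vote counts as $+1$. For the top winner $z$, let $u=\langle\theta^*,z\rangle$ and $u'=\langle\theta',z\rangle$. Let $y$ be its label, and let $y'$ be an independently generated label with $\theta'$ in place of $\theta^*$. Define
$$W(G)=\tfrac12\,\mathbb E[(u-u')(y-y')\mid G]\ \ge0 .$$
Thus $P$ measures how surprising the labels are, and $W$ measures how strongly the top label correlates with the unknown reward.

**Lemma 5.3 (The winner's label is predictable).** *Let $S$ be regular, $\bar q<1$ and $\delta>0$. There are $\eta>0$ and $M_0$ such that, whenever $q\le\bar q$, $\|G-G_q\|\le\eta$ and $M\ge M_0$,*
$$P(G)\le e^{-(\zeta(q)-\delta)\ell},\qquad W(G)\ge e^{-(\zeta(q)+\delta)\ell}.$$

The proof is in Appendix A.2. Appendix A.3 turns it into our main theorem.

**Theorem 5.4 (Label complexity of global ranking).** *Fix $E,K,\beta$, a regular score, an oracle, $q\in(0,1)$ and $\delta>0$. There are $c,c'>0$, $M_0$ and $d_0$ such that the following hold for all $d\ge d_0$ and $M\ge M_0$.*

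*(i) If $M\le e^{cd}$, then*
$$d\,e^{(\zeta^*(q)-\delta)\ell}\ \le\ N(q)\ \le\ d\,e^{(\zeta^*(q)+\delta)\ell}.$$

*(ii) If $M>e^{cd}$ and $D>0$, then $N(q)\ge e^{c'd}$ for the scripted oracle and $N(q)\ge e^{c'\sqrt d}$ for the Bradley–Terry oracle.*

For the scripted oracle, part (i) reads $N(q)=d\,M^{\alpha(q)+o(1)}$. When $D>0$, the exponent is positive for every $q>0$, so the slowdown affects even weak recovery of the reward.

Gaussian candidates are unbounded, whereas [1] assumes a bounded kernel. The next theorem shows that boundedness does not rescue optimism. It needs no regularity assumption, so it also covers $S_1$ with $E=2$.

**Theorem 5.5 (Exhaustive search with bounded features).** *Fix $E,K,\beta$ and any $\lambda\ge0$, and use the scripted oracle. Replace steps 2–4 by the requirement that every labeled pair maximize $S_\lambda$ over $\{z:|z|\le1\}$. Then, for all $n,d\ge1$,*
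$$\mathbb Eq_n\le C\sqrt{\log(n+1)/d},$$
*where $C$ depends only on $E,K,\beta,\lambda$.*

Any fixed accuracy therefore takes $e^{\Omega(d)}$ labels, while uniformly random pairs from the same ball need $O(d)$. The proof is in Appendix A.4.

Finally, either of two changes attains the bound (1) up to a constant factor.

**Theorem 5.6 (Two remedies).** *Use the scripted oracle, and fix $\varepsilon\in(0,1)$. In each case below there are $c>0$, $M_0$ and $d_0$ such that*
$$N(1-\varepsilon)\le C_0Kd\log(2/\varepsilon).$$

*(a) $E$ is even, $S=\operatorname{sd}$, $d\ge d_0$ and $M_0\le M\le e^{cd}$. Here $C_0$ is an absolute constant.*

*(b) $S$ is regular with $D<E$, each $p_i$ is replaced by $\mathbf 1\{g_i>0\}$ before scoring, $d\ge d_0$ and $M\ge M_0$. Here $C_0$ depends only on $E$.*

Part (b) keeps the optimistic vote split and discards only the confidence of the votes. It works for the same reason as classical query by committee [7, 8]. Both parts are proved in Appendix A.5.

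## 6 Examples

We use the formulas to answer three questions. **Q1:** Does the optimistic score always pay for a large pool? **Q2:** Is optimism the only cause? **Q3:** Does a larger ensemble help? Table 1 lists the limiting exponent
$$\alpha(1^-)=\frac{D^2}{(E+1)(E^2-D^2)} .$$

| Score | $E=3$ | $E=4$ | $E=5$ | $E=7$ | $E=10$ |
|---|---|---|---|---|---|
| $S_1$: lead $D$ | 1 | 2 | 3 | 5 | 8 |
| $S_1$: exponent | 1/32 | 1/15 | 3/32 | 25/192 | 16/99 |
| $\operatorname{sd}$ or $\operatorname{MI}$: lead $D$ | 1 | 0 | 1 | 1 | 0 |
| $\operatorname{sd}$ or $\operatorname{MI}$: exponent | 1/32 | 0 | 1/144 | 1/384 | 0 |

*Table 1: Exact pool-size exponents for the scripted oracle as $q\to1$.*

**Optimism (Q1).** A vertex with mean vote $\bar x$ has $S_1=\frac12(1+\bar x+\sqrt{1-\bar x^2})$. This equals $1$ for a tie and exceeds $1$ when $0<\bar x<1$. Hence $D>0$ for every $E\ge3$.

**Parity (Q2).** Disagreement and mutual information prefer the most even split available, so $D=0$ for even $E$ and $D=1$ for odd $E$. Under $\operatorname{sd}$ and the scripted oracle, on suitable exponentially large pools, three members need $e^{\Omega(d)}$ labels. Two members or four need only $O(d)$.

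**Ensemble size (Q3).** For $S_1$ we have $D/E\to1/\sqrt2$, so the exponent decays like $1/E$. For disagreement with odd $E$ it decays like $1/E^3$. Among small ensembles, Table 1 shows that adding members can make the optimistic exponent worse.

## 7 Conclusion

When a finite ensemble ranks a large pool by a score that favors an uneven vote, the search finds the ensemble's own sampling errors. We have computed the resulting cost in labels and shown that it can be exponential in the dimension. Under noiseless labels, an even ensemble with a disagreement score avoids this cost, and so does scoring votes with random tie-breaking.

## 8 Limitations

We assume linear rewards, exact posterior samples, and a fresh isotropic pool that does not depend on the policy. Neural ensembles trained on a replay buffer need not behave this way, so our results do not contradict the experiments in [1]. The exponents are asymptotic, $M_0$ is not explicit, and we report no simulations. We have not proved Theorem 5.6(a) for pools larger than $e^{cd}$.

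## A Proofs

### A.1 Definitions and Clarifications

Constants $c,C>0$ may change from line to line and never depend on $d$, $M$ or $n$. Let $\mathcal G_n$ consist of $\mathcal F_n$ together with the ensemble, pool and winners of round $n+1$. Given $\mathcal G_n$, the vectors $\theta^*$ and $\theta'$ are independent with law $\Pi_n$. Put $\Delta_n=m_{n+1}-m_n$, which is a martingale difference.

Given the history and the $E+2$ parameter vectors, the projections $(g,u,u')$ of the $M$ candidates are independent $\mathcal N(0,G)$ vectors. This is why $P$ and $W$ depend on those vectors only through $G$.

The first lemma is a standard use of log-concavity; compare [14].

**Lemma A.1 (Posterior concentration).**

*(i) For $\eta\in(0,1]$, $\ \mathbb P(q_n\le1,\ \|G-G_{q_n}\|>\eta)\le Ce^{-c\eta^2d}$.*

*(ii) If the labels observed in round $n+1$ have probability $\pi$ given $\mathcal G_n$, then $|\Delta_n|^2\le\frac2d\log\frac1\pi$.*

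*Proof.* By Brascamp–Lieb [13], a law whose density is a Gaussian density with covariance $I/d$ times a log-concave function has covariance at most $I/d$. This applies to $\Pi_n$ and to all its exponential tilts. Integrating the Hessian of the log-Laplace transform gives
$$\log\int e^{\langle w,\theta-m_n\rangle}\,\Pi_n(d\theta)\le\frac{|w|^2}{2d}\qquad(w\in\mathbb R^d).\tag{2}$$

(i) Unconditionally, each posterior draw has the prior law, so each diagonal entry of $G$ is distributed as $\chi^2_d/d$. For two distinct draws,
$$\langle\theta,\tilde\theta\rangle-q_n=\langle\theta-m_n,\tilde\theta\rangle+\langle m_n,\tilde\theta-m_n\rangle .$$
By (2), the first term is conditionally sub-Gaussian with variance proxy $|\tilde\theta|^2/d$, and the second with proxy $q_n/d$. A union bound, together with the $\chi^2$ tail, proves (i).

(ii) The density of $\Pi_{n+1}$ with respect to $\Pi_n$ is at most $1/\pi$. Jensen's inequality and (2) give $\langle w,\Delta_n\rangle\le\log(1/\pi)+|w|^2/(2d)$. Take $w=d\Delta_n$. ∎

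Define the *margin* of a candidate by $\mu(g)=\max_{x\in\mathcal X}\min_ix_ig_i$, and let $v(g)\in\{\pm1\}$ be its majority vote.

**Lemma A.2 (Regular scores rank by margin).** *A regular score is maximized only at vertices. For fixed $a>a'>0$ and all large $t$, a candidate with margin at least $at$ outranks every candidate with margin at most $a't$. The scores $\operatorname{sd}$, $\operatorname{MI}$, and $S_\lambda$ with $\lambda\sqrt{E-1}>1$ are regular.*

*Proof.* If a convex function attains its maximum in the relative interior of a face, it is constant on that face. Hence only vertices are maximizers.

Let $\rho$ be the $\ell_\infty$ distance from $p$ to the set of maximizers. Near a maximizing vertex, $p$ is a convex combination of that vertex and the midpoints of its edges, with total weight at least $2\rho$ on the midpoints. No midpoint is a maximizer. Using convexity near the maximizers and compactness elsewhere, we get
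$$c\rho\le\max S-S(p)\le C\rho\log(e/\rho).$$
Since $\rho=\varsigma(-\beta\mu(g))$, the ranking claim follows.

The three scores are convex and have the stated modulus of continuity, so it remains to check edges. If the $E-1$ fixed coordinates of an edge are not all equal, then $\operatorname{sd}$ is strictly convex along it, being the Euclidean norm along a line that misses the origin. Every other edge contains a unanimous vertex. Such a vertex does not maximize $\operatorname{sd}$. It does not maximize $S_\lambda$ either, because its score is at most $1$ and a single dissent scores $1+(\lambda\sqrt{E-1}-1)/E$.

Along an edge with free coordinate $p_i$, the second derivative of $\operatorname{MI}$ is
$$\frac1{Ep_i(1-p_i)}-\frac1{E^2\bar p(1-\bar p)} .$$
This is positive because $\bar p(1-\bar p)>p_i(1-p_i)/E$, by strict concavity. ∎

### A.2 Analysis of a Single Round

*Proof of Lemma 5.3.* By compactness and the continuity of $\zeta$, it suffices to consider sequences with $M\to\infty$ and $G\to G_q$ for a fixed $q<1$. We prove the two bounds with $o(1)$ in place of $\delta$.

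Write $|w|_q^2=w^\top G_q^{-1}w$. Comparing Gaussian densities shows that, for any fixed polyhedron $A$ with nonempty interior and $t\to\infty$,
$$\mathcal N(0,G)(tA)=\exp\Big(-\tfrac{t^2}2\big(\min_{w\in A}|w|_q^2+o(1)\big)\Big).\tag{3}$$
The same holds for principal submatrices of $G$.

**Step 1: two quadratic programs.** In dimension $k$,
$$(1-q)G_q^{-1}w=w-\frac{q\sum_iw_i}{1+(k-1)q}\,\mathbf 1.\tag{4}$$
Let $x\in\mathcal X$ have sum $s$ and majority $v$. Since $q|s|<1+(E-1)q$, the vector $G_q^{-1}x$ has the same signs as $x$. The KKT conditions then show that $x$ is the unique minimizer of $|g|_q^2$ on $\{x_ig_i\ge1\ \forall i\}$.

Now add a coordinate $u$ with the constraint $vu\le0$. By (4), the first $E$ coordinates of $G_q^{-1}(x,0)$ have the signs of $x$, and the last is a nonnegative multiple of $-v$. So $(x,0)$ is the minimizer of the enlarged program.

Both optimal values are nonincreasing in $|s|$. Their minima over $\mathcal X$ are therefore
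$$J=\frac1{1-q}\Big(E-\frac{qD^2}{1+(E-1)q}\Big),\qquad J'=\frac1{1-q}\Big(E-\frac{qD^2}{1+Eq}\Big).$$
With $b=qD/(1+(E-1)q)$, direct calculation gives
$$\alpha(q)=J'/J-1,\qquad\kappa(q)=\beta b\sqrt{2/J}.$$

Set $t=\sqrt{2\log M/J}$. For a single candidate and fixed $a>0$, (3) yields
$$\mathbb P(\mu\ge at)=M^{-a^2+o(1)},\qquad \mathbb P(\mu\ge at,\ v(g)u\le0)=M^{-a^2J'/J+o(1)}.\tag{5}$$

**Step 2: winners have large margin.** Fix $a<1$ and choose $a'\in(a,1)$. The number of candidates with margin at least $a't$ is binomial with mean $M^{1-a'^2+o(1)}$. It is at least $K$ except with probability $e^{-M^c}$. Outside this exceptional event, Lemma A.2 shows that all winners have margin at least $at$.

**Step 3: the scripted oracle.** Step 2, (5) and a union bound over the pool give
$$P(G)\le M^{1-a^2J'/J+o(1)}+e^{-M^c}.$$
Letting $a\uparrow1$ proves the bound on $P$.

For $W$, fix $1<a'<a$ and take $x\in\mathcal X$ with $|s|=D$. Consider the polyhedron
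$$A=\{(g,u,u'):\ x_ig_i\ge a\ \forall i,\quad vu\le-(a-1),\quad vu'\ge0\}.$$
It contains the point $(ax,\,-(a-1)v,\,qs/(1+Eq))$. By (4), the value $u'=qs/(1+Eq)$ minimizes $|(x,0,u')|_q^2$, and the minimum is $J'$. Hence $\min_A|\cdot|_q^2\le J'+\epsilon(a)$, where $\epsilon(a)\to0$ as $a\downarrow1$.

For $j\le M$, consider the event that candidate $j$ lies in $tA$ and all other candidates have margin below $a't$. These events are disjoint. On the $j$-th event, candidate $j$ is the top winner, $y\ne y'$ almost surely, and $|u-u'|\ge1$ for large $M$. For this oracle, $W=\mathbb E[\,|u-u'|\mathbf 1\{y\ne y'\}\mid G]$. By (3) and (5),
$$W\ge M^{1-(J'+\epsilon(a))/J+o(1)}\big(1-M^{-a'^2+o(1)}\big)^{M-1}.$$
The last factor tends to $1$. Letting $a\downarrow1$ proves the bound on $W$.

**Step 4: the Bradley–Terry oracle.** Fix $a<1$. The probability that some candidate has $|g|_q^2>Jt^2/a^2$ is at most $M^{1-1/a^2+o(1)}$. Combined with Step 2, this shows that with probability $1-M^{-c}$ every winner satisfies
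$$\mu(g/t)\ge a,\qquad |g/t|_q^2\le J/a^2.$$
As $a\uparrow1$, this compact set shrinks to the set of $x\in\mathcal X$ with $|x|_q^2=J$. Each such $x$ satisfies $q|\sum_ix_i|=qD$.

Condition on the vectors $g$ of all candidates and on the tie-breaking. A winner's pair $(u,u')$ is then Gaussian, and its covariance converges to a positive definite limit. The regression coefficients of both $u$ and $u'$ on $g$ converge to $q\mathbf 1/(1+(E-1)q)$. So for any $\gamma>0$ we can choose $a$ such that, on the event above, both conditional means lie within $\gamma t$ of $bt\,v(g)$.

The probability of a label against the majority is $\varsigma(-\beta vu)\le e^{-\beta vu}$. Hence
$$P(G)\le Ce^{-\beta(b-\gamma)t}+M^{-c}.$$
For this oracle, $W=\mathbb E[(u-u')(\varsigma(\beta u)-\varsigma(\beta u'))\mid G]$. With probability bounded below, $|u-u'|\ge1$ and $|u|,|u'|\le(b+2\gamma)t$. Since $\varsigma'(x)\ge e^{-|x|}/4$, we obtain
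$$W\ge ce^{-\beta(b+2\gamma)t}.$$
Finally, $\beta bt=\kappa(q)\sqrt{\log M}$ and $\gamma$ is arbitrary. ∎

### A.3 Analysis of the Label Complexity

The next lemma shows that predictable labels in one range of accuracies keep the learner from crossing that range.

**Lemma A.3 (Barrier).** *Let $0<r_1<r_2<r_3\le1$ and $\pi_0\in(0,1]$. Suppose that for each $n$ there is a $\mathcal G_n$-measurable guess of the next $K$ labels such that*
$$\mathbb P(r_1\le|m_n|\le r_3\text{ and the guess is wrong})\le\pi_0 .$$
*Then, with $C$ depending only on $K$,*
$$\mathbb Eq_n\le(r_2+\sqrt B)^2+\frac{\sqrt{3B}}{r_3-r_2},\qquad B=\frac{Cn}d\Big(\pi_0\log\frac e{\pi_0}+e^{-d(r_2-r_1)^2/4}\Big).$$

*Proof.* Let $\Psi(m)=(|m|-r_2)_+^2$ and $\tau=\min\{j:|m_j|>r_3\}$. We bound the expected increment of $\Psi(m_j)$ for $j<\tau$.

Suppose first that $r_1\le|m_j|\le r_3$. The gradient of $\Psi$ is 2-Lipschitz and $\Delta_j$ has conditional mean zero. So the expected increment given $\mathcal G_j$ is at most $\mathbb E[|\Delta_j|^2\mid\mathcal G_j]$. By Lemma A.1(ii), this is at most $2/d$ times the conditional entropy of the labels. By Fano's inequality, that entropy is at most $C\pi\log(e/\pi)$, where $\pi$ is the conditional probability of a wrong guess. The function $\pi\log(e/\pi)$ is concave and increasing on $[0,1]$. This case therefore contributes at most $(C/d)\pi_0\log(e/\pi_0)$ in expectation.

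Suppose next that $|m_j|<r_1$. Then $\Psi(m_{j+1})\le|\Delta_j|^2\mathbf 1\{|\Delta_j|>r_2-r_1\}$. By Lemma A.1(ii), a label vector that causes such a jump has probability $\pi\le e^{-d(r_2-r_1)^2/2}$. It contributes at most $\frac2d\pi\log\frac1\pi\le\frac2d\sqrt\pi$, and there are at most $2^K$ such vectors.

Summing over $j$ gives $\mathbb E\Psi(m_{n\wedge\tau})\le B$. It follows that
$$\mathbb E[q_n;\tau>n]\le(r_2+\sqrt B)^2,\qquad \mathbb P(\tau\le n)\le\frac B{(r_3-r_2)^2}.$$
Since $\mathbb Eq_n^2\le\mathbb E|\theta^*|^4\le3$, Cauchy–Schwarz bounds $\mathbb E[q_n;\tau\le n]$ by the remaining term. ∎

For the upper bounds, define $V(G)=\frac2d\,\mathbb E[\,|z|^2\mathbf 1\{y\ne y'\}\mid G]$, where $z$ is the top winner.

**Lemma A.4 (Progress).** *For every bounded $\mathcal F_n$-measurable $s\ge0$,*
$$d\,(\mathbb Eq_{n+1}-\mathbb Eq_n)\ge\mathbb E[\,2sW(G)-s^2V(G)\,].$$
*If $M\le e^d$, then $V\le32\,\mathbb P(y\ne y'\mid G)+16e^{-d/2}\le48$.*

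*Proof.* Given $\mathcal G_n$, the pairs $(u,y)$ and $(u',y')$ are i.i.d. Therefore
$$A:=\operatorname{Cov}(u,y\mid\mathcal G_n)=\tfrac12\mathbb E[(u-u')(y-y')\mid\mathcal G_n],$$
$$Y:=|z|^2\operatorname{Var}(y\mid\mathcal G_n)=2|z|^2\,\mathbb P(y\ne y'\mid\mathcal G_n).$$
Since $y$ is $\mathcal F_{n+1}$-measurable, we also have $A=\operatorname{Cov}(\langle\Delta_n,z\rangle,y\mid\mathcal G_n)$. Cauchy–Schwarz gives $A^2\le Y\,\mathbb E[|\Delta_n|^2\mid\mathcal G_n]$, and hence
$$\mathbb E[|\Delta_n|^2\mid\mathcal G_n]\ge 2sA/d-s^2Y/d^2 .$$
Take expectations and use $\mathbb Eq_{n+1}-\mathbb Eq_n=\mathbb E|\Delta_n|^2$.

For the last claim, split according to whether $|z|^2\le16d$. We have $x\mathbf 1\{x>16d\}\le8e^{x/4-2d}$ and $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$. Summing over the pool gives $\mathbb E[|z|^2\mathbf 1\{|z|^2>16d\}\mid G]\le8e^{-d/2}$. ∎

*Proof of Theorem 5.4.* We lose fixed multiples of $\delta$, which is harmless because $\delta$ is arbitrary.

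**Lower bounds.** Choose $0<r_1<r_2<r_3<\sqrt q$ such that $\zeta\ge\zeta^*(q)-\delta$ on $[r_1^2,r_3^2]$. Guess each label by the majority vote. By Lemmas 5.3 and A.1(i), Lemma A.3 applies with
$$\pi_0=\min\{1,\ e^{-(\zeta^*(q)-2\delta)\ell}+Ce^{-cd}\}.$$
For large $M$ this gives
$$B\le\frac{Cn}d\big(e^{-(\zeta^*(q)-3\delta)\ell}+e^{-cd}\big).$$
Since $r_2^2<q$, we have $\mathbb Eq_n<q$ as long as $B$ is below a fixed positive constant. For large $d$ and $M$, it follows that
$$N(q)\ge\min\{d\,e^{(\zeta^*(q)-4\delta)\ell},\ e^{cd}\}.$$
When $\log M$ is at most a small enough multiple of $d$, the first term is the smaller one, which proves the lower bound in (i). When $D>0$ we have $\zeta^*(q)>0$, and the same display with small $\delta$ proves (ii).

**Upper bound.** Choose $\bar q\in(q,1)$ with $\zeta^*(\bar q)\le\zeta^*(q)+\delta$. Take $\eta$ from Lemma 5.3, and apply Lemma A.4 with $s=e^{-3\delta\ell}\mathbf 1\{q_n\le\bar q\}$.

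Suppose that $q_n\le\bar q$ and $\|G-G_{q_n}\|\le\eta$. If $y\ne y'$, then one of the two labels differs from the majority vote. Lemma 5.3 applies equally with $\theta^*$ and $\theta'$ exchanged, so $\mathbb P(y\ne y'\mid G)\le2e^{-(\zeta(q_n)-\delta)\ell}$. For large $M$,
$$2sW-s^2V\ \ge\ 2e^{-(\zeta(q_n)+4\delta)\ell}-64e^{-(\zeta(q_n)+5\delta)\ell}-16e^{-d/2}\ \ge\ e^{-(\zeta^*(q)+5\delta)\ell}-16e^{-d/2}.$$
The event that $q_n\le\bar q$ but $\|G-G_{q_n}\|>\eta$ has probability at most $Ce^{-cd}$, and on it $2sW-s^2V\ge-48$.

While $\mathbb Eq_n<q$, Markov's inequality gives $\mathbb P(q_n\le\bar q)\ge1-q/\bar q$. If $\log M$ is at most a small enough multiple of $d$, the exponentially small terms are negligible. Then
$$\mathbb Eq_{n+1}-\mathbb Eq_n\ge\frac cd\,e^{-(\zeta^*(q)+5\delta)\ell}.$$
Summing these increments proves the upper bound. ∎

**Random selection.** Here $V\le2$, and $W$ is continuous in $G$ and positive at every $G_r$ with $r\le\bar q$. Take $s$ to be a small constant on $\{q_n\le\bar q\}$ and zero elsewhere. The same argument gives increments of at least $c/d$, so $N(q)=O(d)$.

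### A.4 Analysis of Exhaustive Search with Bounded Features

**Lemma A.5 (Optimism never balances).** *For every $\lambda\ge0$ and $\beta>0$, each maximizer of $g\mapsto S_\lambda(\varsigma(\beta g_1),\dots,\varsigma(\beta g_E))$ on the Euclidean unit ball satisfies $\sum_ig_i>0$.*

*Proof.* Adding the same positive amount to all $p_i$ increases $S_\lambda$. So there is no interior maximizer, and if all $g_i$ are equal then they are positive. Assume from now on that they are not all equal.

Put $t_i=\varsigma(\beta g_i)-\frac12=\frac12\tanh(\beta g_i/2)$. Replacing $g$ by $-g$ preserves $\operatorname{sd}$ and negates $\sum_it_i$. Hence $\sum_it_i\ge0$.

The derivative $\partial S_\lambda/\partial p_i$ is an affine function of $t_i$, and these derivatives sum to $1$. Put $\psi_i=g_i/\varsigma'(\beta g_i)=4g_i\cosh^2(\beta g_i/2)$. The Lagrange condition, whose multiplier is positive, gives
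$$\psi_i=A+Bt_i\quad\text{for all }i,\qquad \sum_i\psi_i>0,$$
for some reals $A$ and $B$. In particular, some coordinate is positive. If none is negative we are done, so assume that both signs occur.

For $g_i\ne0$, the ratios $g_i/t_i$ and $\psi_i/g_i$ are positive, strictly increasing functions of $|g_i|$. So is their product, which equals $\psi_i/t_i=B+A/t_i$.

If $A>0$, every positive coordinate is therefore larger in absolute value than every negative one. Choose $\rho>0$ strictly between the values of $g_i/t_i$ on the two groups. Then $g_i>\rho t_i$ whenever $g_i\ne0$, so $\sum_ig_i>\rho\sum_it_i\ge0$.

If $A\le0$, every positive coordinate is at most as large in absolute value as every negative one. Choose $\rho>0$ weakly between the values of $g_i/\psi_i$ on the two groups. Then $g_i\ge\rho\psi_i$ for all $i$, so $\sum_ig_i\ge\rho\sum_i\psi_i>0$. ∎

*Proof of Theorem 5.5.* Let $Q$ be the Gram matrix of the ensemble. When $Q$ is invertible, the attainable vectors $g$ form the ellipsoid $g^\top Q^{-1}g\le1$. A maximizer lies on its boundary, so the selected pair is exactly $z=\sum_iw_i\theta_i$ with $w=Q^{-1}g$.

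By Lemma A.5 and compactness, there are $\eta_0,c_0\in(0,1)$ with the following property. Whenever $\|Q-I\|\le\eta_0$, every maximizer has $\sum_iw_i\ge c_0$ and $|w|\le2$. In that case
$$\langle\theta^*,z\rangle\ge c_0q_n-2\sqrt E\,\|G-G_{q_n}\| .$$

Set $r_3^2=\eta_0/2$, let $r_1\le r_3/4$, and put $r_2=2r_1$. Suppose that $r_1\le|m_n|\le r_3$ and $\|G-G_{q_n}\|\le c_0r_1^2/(4\sqrt E)$. Then $\|Q-I\|\le\eta_0$, and all labels equal $+1$. By Lemma A.1(i), Lemma A.3 applies with $\pi_0=\min\{1,Ce^{-cr_1^4d}\}$. This gives
$$B\le\frac{Cn}de^{-c_1r_1^4d}$$
for some $c_1>0$ that does not depend on $r_1$.

Choose $r_1^4=\log(n+1)/(c_1d)$. Then $B\le C/d$, and $\mathbb Eq_n\le Cr_1^2+C/\sqrt d$, as required. If this choice violates $r_1\le r_3/4$, the theorem follows from $\mathbb Eq_n\le1$ after enlarging $C$. ∎

### A.5 Analysis of the Two Remedies

*Proof of Theorem 5.6.* Put $\bar q=1-\varepsilon/4$. In each case we show that $V\le48$, and that
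$$W(G)\ge c_0\sqrt{1-q}\qquad\text{whenever }q\le\bar q,\ \ \|G-G_q\|\le\eta_M,\ \ M\ge M_0.\tag{6}$$
Here $c_0$ does not depend on $\varepsilon$. The tolerance is $\eta_M=\eta/\sqrt{\log M}$ in (a) and $\eta_M=\eta$ in (b), for some $\eta>0$.

Assume this for now. By Lemma A.1(i), we can choose $c$ and $d_0$ so that $\mathbb P(q_n\le1,\ \|G-G_{q_n}\|>\eta_M)\le\varepsilon/8$. Apply Lemma A.4 with $s=\frac{c_0}{48}\sqrt{1-q_n}$ on $\{q_n\le\bar q\}$ and $s=0$ elsewhere. With $e_n=1-\mathbb Eq_n$, we get
$$e_n-e_{n+1}\ge\frac{c_0^2}{48d}\Big(\mathbb E[1-q_n;\,q_n\le\bar q]-\frac\varepsilon4\Big)\ge\frac{c_0^2}{48d}\Big(e_n-\frac\varepsilon2\Big).$$
Hence $e_n\le\varepsilon$ once $n\ge48c_0^{-2}d\log(2/\varepsilon)$, which proves the theorem.

We use one observation in both cases. Let $\xi,\xi'$ be standard normal variables, independent of each other and of a variable $\omega$, and suppose that
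$$(u,u')=\sqrt{1-q}\,(\omega+\xi,\ \omega+\xi').\tag{7}$$
On the event $\{|\omega|\le1,\ \xi<-2,\ \xi'>2\}$ we have $u<-\sqrt{1-q}$ and $u'>\sqrt{1-q}$. So (6) follows if the winner's $(u,u')$ converges in law to (7), with $\mathbb P(|\omega|\le1)$ bounded below.

**Case (a).** Lemma A.4 gives $V\le48$. Consider sequences with $M\to\infty$, $q\le\bar q$ and $\|G-G_q\|\sqrt{\log M}\to0$. Let $Q$ be the ensemble block of $G$, and put
$$|g|_Q^2=g^\top Q^{-1}g,\qquad r=\sqrt{2\log M},\qquad t=r\sqrt{(1-q)/E}.$$
The set $\mathcal X$ consists of the tied vote vectors. Each $x\in\mathcal X$ is an eigenvector of $G_q$ with eigenvalue $1-q$, so
$$r/|x|_Q=t+o(1),\qquad r\sqrt{x^\top Qx}/E=t+o(1).\tag{8}$$

A large Gaussian sample fills out an ellipsoid (compare [15]). Fix $\gamma\in(0,1)$. We need two precise facts, each holding with probability tending to one.

- All candidates have $|g|_Q\le r+\gamma$. Indeed, the expected number of exceptions is at most $Cr^Ee^{-\gamma r}$.
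- For a fixed $x\in\mathcal X$, some candidate lies within $|\cdot|_Q$-distance $\gamma$ of $(r-2\gamma)x/|x|_Q$. Indeed, that ball has probability at least $c_\gamma e^{\gamma r}/M$.

By (8), the candidate in the second fact has margin at least $t-C\gamma$. By Lemma A.2, the top winner's margin therefore tends to infinity, and its vote vector $x$ lies in $\mathcal X$. As the margin grows, a first-order expansion of $\operatorname{sd}$ at the vertex gives
$$\tfrac12-\operatorname{sd}(p)=(1+o(1))\,\tfrac1E\textstyle\sum_ie^{-\beta x_ig_i}.$$

For the top winner, put $k_i=\beta(x_ig_i-t)$. Comparing its score with that of the candidate above gives $\frac1E\sum_ie^{-k_i}\le1+C\gamma$. The first fact, Cauchy–Schwarz and (8) give $\frac1E\sum_ik_i\le C\gamma$. Adding the two,
$$\tfrac1E\textstyle\sum_i(e^{-k_i}-1+k_i)\le C\gamma .$$
Each summand is nonnegative and is small only when $k_i$ is near zero. Since $\gamma$ is arbitrary, $g-tx\to0$ in probability.

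The regression coefficients of $u$ and $u'$ on $g$ equal $q\mathbf 1/(1+(E-1)q)+O(\|G-G_q\|)$. Since $\sum_ix_i=0$ and $t\|G-G_q\|\to0$, both conditional means tend to zero in probability. Along any subsequence on which $q$ converges, the conditional covariance tends to that of (7), with $\omega$ a centered normal variable of variance $q/(1+(E-1)q)\le1$. This proves (6) with an absolute constant $c_0$.

**Case (b).** Selection now depends only on the directions of the candidates. So $|z|^2$ has the $\chi_d^2$ law and $V\le2$.

As $M\to\infty$ and $G\to G_q$, some candidate has its votes in $\mathcal X$ with probability tending to one. The top winner is uniform among such candidates. Its projections therefore converge in total variation to $\mathcal N(0,G_q)$ conditioned on $\operatorname{sign}g\in\mathcal X$.

Write each of the $E+2$ coordinates as $\sqrt{1-q}\,(\omega+\xi_i)$, with independent standard normal $\xi_i$ and $\omega\sim\mathcal N(0,q/(1-q))$. The conditioning preserves the form (7) and reweights $\omega$ by $L(\omega)=\mathbb P(\operatorname{sign}g\in\mathcal X\mid\omega)$.

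Let $\Phi$ be the standard normal distribution function. For $|\omega|\le1$ we have $L(\omega)\ge\Phi(-1)^E$. Because no vector in $\mathcal X$ is unanimous, $L(\omega)\le E\,\Phi(-|\omega|)$ for all $\omega$. Before conditioning, $\mathbb P(j\le|\omega|<j+1)\le\mathbb P(|\omega|\le1)$ for every integer $j\ge0$. After conditioning, therefore,
$$\mathbb P(|\omega|\le1)\ge\frac{\Phi(-1)^E}{E\sum_{j\ge0}\Phi(-j)} .$$
This proves (6) with $c_0$ depending only on $E$. ∎
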